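# The Query Exponents of Landmark Discovery from Black Box Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A modeler often knows how a system behaves qualitatively without knowing the values at which the behavior changes. We ask how many queries to a black box on $\{1,\dots,n\}^d$ are needed to locate all its landmarks, when the table of qualitative states is known and the landmarks may be arbitrarily close. Every fixed table has an exponent $\alpha$. The randomized query complexity is $\Theta(\log n)$ if $\alpha=0$, and is $n^\alpha$ up to polylogarithmic factors otherwise. One algorithm attains this bound for all tables, using the number of landmarks but not the table. If each input has its own landmarks, the exponents are exactly $0,1,\dots,d$. If all $d\ge2$ inputs share one set of landmarks, the exponents are exactly $0$, the rationals in $[1,d-1]$, and the numbers $d-1+1/k$ for integers $k\ge1$. Deciding whether a table has exponent $0$ is coNP-complete, already for two inputs with separate landmarks.

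## 1 Introduction

Qualitative reasoning describes a quantity by its position among a few comparison points, which form its *quantity space* [Forbus, 1984]. A description of this kind has two parts. One is a table giving the state of the system for each combination of intervals. The other is the list of *landmarks* at which the intervals meet. Physical knowledge often supplies the table, while the landmarks must be extracted from a numerical model.

[Sanghi *et al.*, 2005] posed the Landmark Discovery problem for black box models. They solved it by sampling and binary search, for landmarks that separate large grid cells. They also suggested allowing close landmarks and relying on their small number instead. Small number alone is not enough, since a single exceptional point creates at most $2d$ landmarks and takes about $n^d$ queries to find. Yet some models with close landmarks yield to binary search. This leads to our question: *how does the cost of finding the landmarks depend on the table?*

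We answer it, up to polylogarithmic factors, for every fixed table. The cost is governed by an explicit exponent $\alpha$, and one algorithm attains it without seeing the table. Our main result determines which exponents occur. The answer changes sharply when inputs share a quantity space, as do several temperatures of one fluid.

| Landmarks | Exponents that occur |
|---|---|
| Separate for each input | $0,1,\dots,d$ |
| Shared by all $d\ge2$ inputs | $0$; every rational in $[1,d-1]$; and $d,\ d-\frac12,\ d-\frac23,\ d-\frac34,\dots$ |

For example, two inputs with shared landmarks can require about $n^{3/2}$ or $n^{4/3}$ queries, but no fixed table on two inputs has exponent $5/3$. With three inputs, $5/3$ does occur.

Section 2 gives examples and Section 3 defines the exponent. Section 4 contains the algorithm, the lower bound and the classification. Section 5 reviews related work, and Section 6 lists what remains open.

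## 2 Landmark Discovery with a Known Table

Consider a machine whose speed has $n$ settings. If its states are *slow*, *normal* and *fast*, in that order, two binary searches locate the landmarks. If its states are *quiet*, *resonant* and *quiet*, the resonance may occupy a single setting, and order $n$ queries are needed.

Now consider two coupled shafts whose speeds are described by the same seven intervals $I_1,\dots,I_7$. The machine resonates exactly when the pair of speeds lies in $I_2\times I_4$ or in $I_3\times I_6$.

One resonant point leads to all the landmarks with $O(n)$ further queries. From a point of $I_2\times I_4$, binary search gives $I_2$ and $I_4$, hence $I_3$, and a scan of the second speed gives $I_6$. From a point of $I_3\times I_6$, binary search gives $I_3$ and $I_6$, and the two neighbors of $I_3$ form a point of $I_2\times I_4$.

There are two ways to find the first resonant point. If $|I_3|\le\sqrt n$, we can reach $I_2\times I_4$ by trying all pairs of speeds at distance at most $\sqrt n+1$. If $|I_3|>\sqrt n$, we can reach $I_3\times I_6$ by trying all pairs whose first speed is a multiple of $\lfloor\sqrt n\rfloor$. Each search takes $O(n^{3/2})$ queries, and we shall see that this is optimal. The fraction arises because $I_3$ has two roles: it is a target in one search and a spacer in the other.

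## 3 Definitions and Terminology

There are $d$ inputs, each with domain $\mathcal I=\{1,\dots,n\}$. They are divided into $r$ nonempty groups, and the inputs of a group share a *quantity space*. The spaces are *separate* if $r=d$, which is the setting of [Sanghi *et al.*, 2005]. The space is *shared* if $r=1$.

Each space cuts $\mathcal I$ into a known number of nonempty intervals. We number all the intervals $I_1,\dots,I_m$, space by space and from left to right. The left endpoints other than $1$ are the *landmarks*. There are $m-r$ of them, and we assume $m>r$.

A *cell* is a tuple $c=(c_1,\dots,c_d)$ in which each *entry* $c_j$ is an index from the space of input $j$. A *table* $T$ gives each cell a label, its target distinction. A *calibration* is a choice of the actual intervals. If $\phi(x)$ denotes the cell containing $x\in\mathcal I^d$, the black box is $f(x)=T(\phi(x))$.

Two cells are *neighbors* if they differ in one coordinate only, and there by $1$. All tables are assumed *reduced*: for any consecutive indices $i,i+1$ of a space, some two neighbors that differ by these indices have different labels. This says that the output changes somewhere across each landmark. Every nonconstant function on $\mathcal I^d$ has a reduced table, obtained by cutting at its landmarks.

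A calibration is *$\delta$-spaced* if every interval has at least $\delta n$ points. Throughout, $1/n\le\delta\le1/(24m^2)$. The choice $\delta=1/n$ imposes no restriction. Constants in asymptotic notation depend only on $m$ and $d$.

The next definitions describe a partly finished search. A *block structure* $P$ partitions $\{1,\dots,m\}$ into blocks of consecutive indices, each within one space, with at least one block of size two or more. The known landmarks are those between blocks. An index is an *end* if it is first or last in its block, and is *inner* otherwise. Let $\underline i$ be the first index in the block of $i$, and apply this notation to cells entry by entry. A cell $c$ is a *witness* for $P$ if $T(c)\ne T(\underline c)$.

A *weighting* for $P$ is a vector $\beta\in[0,1]^m$ that equals $1$ at every end. It represents a calibration in which an inner interval $I_i$ has length about $n\delta^{1-\beta_i}$.

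**Definition.** Sort the entries of $c$ as $i_1\le\dots\le i_d$. Put $M_1=1$ and $M_s=\max\{\beta_i: i_{s-1}\le i\le i_s\}$ for $s\ge2$. The *cost* of $c$ and the *exponent* of $T$ are

$$h(c,\beta)=\sum_{s=1}^d\,(M_s-\beta_{i_s}),\qquad \alpha(T)=\max_{P,\beta}\ \min_{c\text{ a witness for }P}h(c,\beta).$$

The $s$-th term compares the length of the interval to be hit with its distance from the previous entry. In the two-shaft example, take a single block and $\beta=(1,0,\frac12,0,1,0,1)$. The witnesses are $(2,4)$ and $(3,6)$, and both cost $3/2$.

**Lemma 1.**

*(a) Every block structure has a witness.*

*(b) The cost $h(c,\beta)$ depends only on the set of entries of $c$. It lies between $0$ and the number of distinct inner entries.*

*(c) If every block structure has a witness without inner entries, then $\alpha(T)=0$. Otherwise $1\le\alpha(T)\le d$.*

PROOF: (a) Take $i,i+1$ in one block, and neighbors $c,c'$ that differ by these indices and have different labels. Since $\underline c=\underline{c'}$, one of them is a witness.

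(b) Each term of $h$ lies in $[0,1]$. It vanishes if $i_s$ is an end or if $i_s=i_{s-1}$.

(c) The first claim and the bound $\alpha\le d$ follow from (b). If all witnesses for some $P$ have inner entries, give the inner indices weight $0$. The smallest inner entry of each witness then contributes $1$. ■

## 4 Algorithms and analysis

We first show that the exponent governs the query complexity. We then classify the exponents, beginning with the simpler case of separate spaces.

### 4.1 Landmark Discovery for an arbitrary table

**Problem 1 (Landmark Discovery: Known Table).**
INPUT: *A table $T$, the numbers $n$ and $\delta$, and query access to $f=T\circ\phi$ for an unknown $\delta$-spaced calibration.*
OUTPUT: *The landmarks of every quantity space.*

Let $Q_T(n,\delta)$ be the least number of queries with which a randomized adaptive algorithm succeeds with probability at least $2/3$ on every such calibration.

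The landmarks found so far cut the domain of each space into *segments*. For a point $x$, let $\underline x$ be obtained by moving each coordinate to the left endpoint of its segment.

**Algorithm 1** *Table-LD*

---

Repeat the following round until $m-r$ landmarks have been found.

1. Order the inputs uniformly at random. Build a point $x$ in this order, choosing for each input one of four rules uniformly at random.
   - *End:* take a random endpoint of a random segment of the input's space.
   - *Uniform:* take a uniform element of $\mathcal I$.
   - *Copy:* take the value chosen just before.
   - *Step:* draw an integer $t\ge0$ with probability $1/((t+1)(t+2))$. Take the value chosen just before, plus a uniform element of $\{0,\dots,\lfloor n2^{-t}\rfloor\}$.

   If the result is undefined or exceeds $n$, take $1$.
2. Query $f(x)$ and $f(\underline x)$. If they agree, end the round.
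3. Change the coordinates of $\underline x$ to those of $x$ one at a time, until the label changes, say at coordinate $j$. Find a landmark in $(\underline x_j,x_j]$ by binary search along this coordinate, and record it.

---

The algorithm uses neither $\delta$ nor the labels in $T$. It needs the number of landmarks only in order to stop.

**Theorem 1.** *Let $\alpha=\alpha(T)$. On every $\delta$-spaced calibration, Table-LD outputs all the landmarks with probability $1$. Its expected number of queries is*

$$O\!\left(\delta^{-\alpha}\log^{2(d-r)}(1/\delta)+\log n\right),$$

*and is $O(\log n)$ if $\alpha=0$.*

PROOF: Step 3 returns a true landmark. It is new, because $(\underline x_j,x_j]$ contains no known landmark. This step runs $m-r$ times and uses $O(\log n)$ queries in total. It remains to bound the probability that a round reaches it.

The segments define a block structure $P$, and $\phi(\underline x)=\underline{\phi(x)}$. So a round reaches Step 3 exactly when $\phi(x)$ is a witness. Define a weighting by $|I_i|=n\delta^{1-\beta_i}$ for inner $i$, and $\beta_i=1$ for ends. Some witness $c$ has $h(c,\beta)\le\alpha$.

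With probability at least $1/d!$, the inputs are ordered so that the entries of $c$ appear as $i_1\le\dots\le i_d$. Suppose that the first $s-1$ values have landed in their intended intervals. We bound from below the probability that the next one lands in $I_{i_s}$.

If $i_s$ is an end, the End rule gives probability at least $1/(8m)$.

If $i_s$ is inner and $M_s=1$, the Uniform rule gives probability at least $|I_{i_s}|/(4n)=\delta^{M_s-\beta_{i_s}}/4$.

If $M_s<1$, then $s\ge2$ and all indices from $i_{s-1}$ to $i_s$ are inner indices of one block. When $i_s=i_{s-1}$, the Copy rule gives probability at least $1/4$. Otherwise let $D$ be the total length of $I_{i_{s-1}},\dots,I_{i_s}$, so that $\delta n\le D\le\min(n,\,mn\delta^{1-M_s})$. Choose $t$ with $D\le n2^{-t}<2D$. Then $0\le t\le\log_2(1/\delta)$. A step at scale $t$ has at most $2D$ possible outcomes, and these include all of $I_{i_s}$. The probability is therefore at least

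$$\frac1{4(t+1)(t+2)}\cdot\frac{|I_{i_s}|}{2D}=\Omega\!\left(\frac{\delta^{M_s-\beta_{i_s}}}{\log^2(1/\delta)}\right).$$

The last case arises at most $d-r$ times, since the first entry from each space has $M_s=1$. Multiplying the bounds, a round reaches Step 3 with probability $\Omega(\delta^\alpha/\log^{2(d-r)}(1/\delta))$. If $\alpha=0$, Lemma 1(c) lets us choose $c$ without inner entries, and the probability is $\Omega(1)$. ■

Knowledge of the table cannot improve the exponent.

**Theorem 2.** *For every table, $Q_T(n,\delta)=\Omega(\delta^{-\alpha(T)}+\log n)$.*

PROOF: Fix $P$ and $\beta$ attaining $\alpha=\alpha(T)$, and let $\eta=1/(8m^2)$. Note that $\delta\le\eta$ and $\eta n\ge3$. Cut the domain of each space into fixed segments, one for each block, of length at least $\lfloor n/m\rfloor$. For each index $i$ that is not last in its block, put

$$W_i=\left\lceil\max\left(\delta n,\ \eta n\delta^{1-\beta_i}\right)\right\rceil,\qquad\text{so that}\qquad \eta n\delta^{1-\beta_i}\le W_i\le2n\delta^{1-\beta_i}.$$

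Choose the lengths $|I_i|$ independently and uniformly from $\{W_i,\dots,2W_i-1\}$. The last interval of each block takes the rest of its segment. Since $W_i\le2\eta n$, that rest has length at least $\lfloor n/m\rfloor-n/(2m)\ge\delta n$. The calibration is thus $\delta$-spaced.

We claim that for every fixed point $x$ and cell $c$,

$$\Pr[\phi(x)=c]\le(4/\eta)^d\,\delta^{h(c,\beta)}.\tag{1}$$

Let $y_s$ be the coordinate of $x$ corresponding to the sorted entry $i_s$, and let $\ell_i$ be the left endpoint of $I_i$. If $i_s$ is inner, let $A_s$ be the event $y_s-2W_{i_s}<\ell_{i_s}\le y_s$. If $i_s$ is an end, let $A_s$ be the certain event. Then $\phi(x)=c$ implies every $A_s$. Moreover, $A_s$ depends only on random lengths with index below $i_s$.

Suppose $M_s>\beta_{i_s}$, so that $i_s$ is inner. There is an index $u<i_s$ in the block of $i_s$ with $\beta_u=M_s$, and with $u\ge i_{s-1}$ if $s\ge2$. Indeed, if $s=1$ or $i_{s-1}$ lies in an earlier block, take the first index of the block. Otherwise take an index attaining $M_s$.

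Condition on all the random lengths except $|I_u|$. This determines $A_1,\dots,A_{s-1}$ and leaves $\ell_{i_s}$ uniform on $W_u$ values. Hence

$$\Pr[A_1\cap\dots\cap A_s]\le\frac{2W_{i_s}}{W_u}\Pr[A_1\cap\dots\cap A_{s-1}],\qquad \frac{2W_{i_s}}{W_u}\le\frac4\eta\,\delta^{M_s-\beta_{i_s}}.$$

When $M_s=\beta_{i_s}$, the factor $(4/\eta)\delta^{M_s-\beta_{i_s}}$ is trivially valid. Multiplying over $s$ proves (1).

The function $g(x)=T(\underline{\phi(x)})$ depends only on the fixed segments, so it is not random. We have $f(x)\ne g(x)$ only when $\phi(x)$ is a witness. By (1), this has probability at most $\varepsilon=(4m/\eta)^d\delta^\alpha$ for each $x$.

By averaging, it suffices to consider a deterministic algorithm that makes at most $K$ queries and succeeds with probability at least $2/3$ on our distribution. When answered according to $g$, it makes fixed queries and gives a fixed output. Its run on $f$ is the same except with probability at most $K\varepsilon$.

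Any fixed output is correct with probability at most $1/(\eta n)\le1/3$. This is because the first interval of a block of size at least two has at least $\eta n$ equally likely lengths. Hence $K\varepsilon\ge1/3$, and $K=\Omega(\delta^{-\alpha})$.

Finally, there are at most $m^d$ labels, so the algorithm has at most $m^{dK}$ outputs. Thus $m^{dK}/(\eta n)\ge2/3$, and $K=\Omega(\log n)$. ■

Markov's inequality converts Theorem 1 into a bound on $Q_T$. With no assumption on spacing, we obtain the following.

**Corollary 2.1.** *If $\alpha(T)=0$, then $Q_T(n,1/n)=\Theta(\log n)$. Otherwise $\alpha(T)\ge1$, and $Q_T(n,1/n)$ is $\Omega(n^{\alpha(T)})$ and $O(n^{\alpha(T)}\log^{2(d-r)}n)$.*

### 4.2 Landmark Discovery with separate quantity spaces

**Theorem 3.** *For separate spaces, $Q_T(n,\delta)=\Theta(\delta^{-\alpha(T)}+\log n)$, and*

$$\alpha(T)=\max_P\ \min_{c\text{ a witness for }P}\ (\text{number of inner entries of }c).$$

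*The exponents are exactly $0,1,\dots,d$, and each occurs with two labels.*

PROOF: The complexity follows from Theorems 1 and 2 with $r=d$. Every $M_s$ equals $1$, so $h(c,\beta)=\sum_j(1-\beta_{c_j})$. All these costs are maximized by giving the inner indices weight $0$, which proves the formula.

A single threshold has exponent $0$. For $1\le k\le d$, give $k$ inputs three intervals each and the other inputs one interval. Label the central cell $1$ and all others $0$. No cell can have more than $k$ inner entries. When each space is one block, the central cell is the only witness, and it has $k$. ■

The formula ranges over exponentially many block structures. Unless P = NP, it has no polynomial time replacement.

**Theorem 4.** *For two inputs with separate spaces, and a table given as a matrix with arbitrary labels, deciding whether $\alpha(T)=0$ is coNP-complete.*

PROOF: Call $P$ *stuck* if it has no witness without inner entries. Equivalently, the first and last rows of each row block agree in all end columns, and the same holds with rows and columns exchanged. By Lemma 1(c), $\alpha(T)>0$ exactly when a stuck $P$ exists. This condition is in NP. We reduce 3-SAT to it.

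The matrix starts with a header row and a header column. Each variable $\xi$ adds six rows, and each clause $C$ adds seven columns, in the orders

$$a_\xi,\ u_\xi,\ a_{\bar\xi},\ b_\xi,\ u_{\bar\xi},\ b_{\bar\xi}\qquad\text{and}\qquad g_{C1},\ g_{C2},\ g_{C3},\ o_C,\ g'_{C1},\ g'_{C2},\ g'_{C3}.$$

In the header column, rows $a_\lambda$ and $b_\lambda$ share a label for each literal $\lambda$. In the header row, columns $g_{Ci}$ and $g'_{Ci}$ share a label. There are no other equalities among header labels, so the table is reduced. Outside the headers, put $1$ at every $(a_\lambda,o_C)$, and at $(u_\lambda,g_{Ci})$ when $\lambda$ is the $i$-th literal of $C$. Put $0$ elsewhere.

The headers are always ends. So the only possible blocks of size at least two in a stuck $P$ are the literal blocks $[a_\lambda,b_\lambda]$ and the clause blocks $[g_{Ci},g'_{Ci}]$. Rows $a_\lambda$ and $b_\lambda$ differ exactly in the columns $o_C$. Columns $g_{Ci}$ and $g'_{Ci}$ differ exactly in row $u_\lambda$, where $\lambda$ is the $i$-th literal of $C$. A structure made of these blocks and singletons is therefore stuck exactly when two conditions hold.

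1. If it uses a literal block, it uses a block of every clause.
2. If it uses $[g_{Ci},g'_{Ci}]$, it uses the block of the $i$-th literal of $C$.

A block structure must use at least one of these blocks, and the blocks of opposite literals overlap. So a stuck $P$ gives a consistent set of literals meeting every clause. Conversely, take a satisfying assignment. The blocks of its true literals, with one corresponding block for each clause, form a stuck $P$. ■

### 4.3 Landmark Discovery with a shared quantity space

**Theorem 5.** *For $d\ge2$ inputs sharing one quantity space, the set of exponents is exactly*

$$\{0\}\ \cup\ \big(\mathbb Q\cap[1,d-1]\big)\ \cup\ \{\,d-1+1/k:\ k=1,2,\dots\}.$$

*Each of them occurs for a table with two labels.*

The next lemma and Lemma 1(c) exclude all other values.

**Lemma 2.** *Every exponent is rational. An exponent above $d-1$ equals $d-1+1/k$ for some integer $k\ge1$.*

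PROOF: Fix $P$ and an ordering of the weights $\beta_i$. On the resulting polytope, each cost is an affine function with integer coefficients. So $\alpha$ is the largest value of finitely many linear programs with integer data, and it is rational.

Suppose $\alpha>d-1$. Choose the integer $k\ge1$ with $\frac1{k+1}<\alpha-(d-1)\le\frac1k$, and define

$$\rho(y)=\frac{\min(\lfloor(k+1)y\rfloor,\ k)}{k}\qquad(0\le y\le1).$$

This function is nondecreasing, has $\rho(1)=1$, and satisfies

$$k\rho(y)\le(k+1)y,\qquad k(1-\rho(y))\le(k+1)(1-y).\tag{2}$$

Take optimal $P$ and $\beta$. Then $\beta'_i=\rho(\beta_i)$ is also a weighting, and it replaces each $M_s$ by $\rho(M_s)$. We have

$$d-h(c,\beta)=\sum_s\big(\beta_{i_s}+(1-M_s)\big).$$

Applying (2) term by term gives, for every witness $c$,

$$k\big(d-h(c,\beta')\big)\le(k+1)\big(d-h(c,\beta)\big)\le(k+1)(d-\alpha)<k.$$

The left side is an integer, so it is at most $k-1$. Thus every witness has $h(c,\beta')\ge d-1+1/k$. It follows that $\alpha\ge d-1+1/k$, and equality holds by the choice of $k$. ■

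For the converse, we build a table that forces its weights to follow the multiples of a fraction $\theta$ modulo $1$. Adding $\theta$ takes two inputs, and adding $\theta-1$ takes three. This extra input explains the change in Theorem 5 at $d-1$.

**Lemma 3.** *Let $N\ge1$ be an integer and let $\theta=a/b\in(0,1]$ be in lowest terms. Suppose that $d\ge N+2$, or that $d=N+1$ and $a=1$. Then some table with two labels, on $d$ inputs sharing one space, has exponent $N+\theta$.*

PROOF: For $1\le j\le b$, let $\gamma_j\in(0,1]$ be congruent to $j\theta$ modulo $1$. Thus $\gamma_1=\theta$ and $\gamma_b=1$. Call $j\ge2$ *plain* if $\gamma_j=\gamma_{j-1}+\theta$, and a *carry* if $\gamma_j=\gamma_{j-1}+\theta-1$. There are no carries when $a=1$.

*The table.* We name the indices from left to right, with each letter $z$ denoting a new index. Begin with

$$z\ e_1\ z\ e_2\ \cdots\ z\ e_N\ z\ p_1\ v_1\ q_1.$$

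For $j=2,\dots,b$, append $v_j\,q_j$ if $j$ is plain, and $z\,p_j\,v_j\,q_j$ if $j$ is a carry. Finish with $z$. The $e$'s, $p$'s and $q$'s are exactly the even indices.

Put $H=\{e_1,\dots,e_{N-1}\}$, and list the following sets:

$$\begin{aligned}
D_y&=H\cup\{e_N,y\}&&\text{for each index }y\text{ named }p_j\text{ or }q_j,\\
C_1&=H\cup\{p_1,q_1\},\\
C_j&=H\cup\{v_{j-1},q_j\}&&\text{for plain }j,\\
C_j&=H\cup\{v_{j-1},p_j,q_j\}&&\text{for a carry }j.
\end{aligned}$$

*Mark* a cell if its set of entries is listed and at most one of its coordinates is odd. Marked cells have label $1$, and all others have label $0$. Each listed set has at most $d$ elements. It is therefore the entry set of a marked cell, obtained by repeating an even entry as needed.

No two marked cells are neighbors. In such a pair, one cell would have entry set $C_j$ with $j\ge2$. The other would arise by moving its single odd entry $v_{j-1}$ to an adjacent index, which is a $p$ or $q$ with subscript below $j$. The new entry set consists of even indices, so it would have to be some $D_y$ or $C_1$. But it has at least two indices that are not $e$'s, and it contains $q_j$, so it is neither.

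Every even index occurs in a marked cell, and any two consecutive indices include an even one. Hence the table is reduced.

*The exponent is at least $N+\theta$.* Let $P$ have a single block. The cell $(1,\dots,1)$ is unmarked, so the witnesses are the marked cells. Give weight $1$ to the $z$'s, weight $0$ to the even indices, and weight $\gamma_j$ to $v_j$. The costs are

$$\begin{aligned}
D_y:&\quad N+1,\\
C_1:&\quad (N-1)+1+\gamma_1=N+\theta,\\
C_j,\ j\text{ plain}:&\quad (N-1)+(1-\gamma_{j-1})+\gamma_j=N+\theta,\\
C_j,\ j\text{ a carry}:&\quad (N-1)+(1-\gamma_{j-1})+1+\gamma_j=N+\theta.
\end{aligned}$$

*The exponent is at most $N+\theta$.* Suppose that, for some $P$, $\beta$ and $\varepsilon>0$, every witness costs at least $N+\theta+\varepsilon$. By Lemma 1(b), every witness has more than $N$ distinct inner entries. Let $Z$ be the set of indices whose blocks are singletons.

First, any marked cell $c$ with an entry outside $Z$ is a witness. Otherwise $\underline c$ is marked and has an entry $i$ that begins a block of size at least two. Moving this entry to $i+1$ gives an unmarked cell $c'$ with $\underline{c'}=\underline c$. Then $c'$ is a witness with at most one inner entry, which is impossible.

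It follows that each listed set either lies in $Z$ or has more than $N$ elements outside $Z$. Suppose some $q_j$ lies in $Z$. Then $D_{q_j}\subseteq Z$, so all the $e$'s lie in $Z$. This forces every $D_y$, and so every even index, into $Z$. But then all blocks are singletons, which is not allowed. Hence no $q_j$ lies in $Z$, and every $C_j$ is the entry set of a witness.

We now prove by induction on $j$ that

$$\beta_{v_j}\ge\beta_{q_j}+\gamma_j+\varepsilon.\tag{3}$$

In the cost of $C_j$, bound each term from $H$ by $1$. Bound the term of each other entry $i\ne q_j$ by $1-\beta_i$, and keep the term of $q_j$ exactly.

If $j=1$ or $j$ is a carry, this gives

$$\max(\beta_{p_j},\beta_{v_j},\beta_{q_j})\ge\beta_{p_j}+\beta_{q_j}+\gamma_j+\varepsilon.$$

For a carry, we have used $\beta_{v_{j-1}}+\theta-1\ge\gamma_{j-1}+\theta-1=\gamma_j$. The right side exceeds both $\beta_{p_j}$ and $\beta_{q_j}$. So the maximum is $\beta_{v_j}$, and (3) follows.

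If $j$ is plain, we obtain

$$\max(\beta_{v_{j-1}},\beta_{q_{j-1}},\beta_{v_j},\beta_{q_j})\ge\beta_{v_{j-1}}+\beta_{q_j}+\theta+\varepsilon.$$

The right side exceeds $\beta_{v_{j-1}}$ and $\beta_{q_j}$. By induction it also exceeds $\beta_{q_{j-1}}$. So the maximum is again $\beta_{v_j}$, and $\beta_{v_{j-1}}+\theta\ge\gamma_j$ gives (3).

At $j=b$, inequality (3) gives $\beta_{v_b}>1$, a contradiction. ■

PROOF OF THEOREM 5: Lemmas 1(c) and 2 show that no other exponent occurs. Lemma 3 with $N\le d-2$ realizes every rational in $(1,d-1]$. With $N=d-1$ and $\theta=1/k$, it realizes $d-1+1/k$.

For the remaining two values, give label $1$ to the cells with $c_1=2$ and label $0$ to the others. With two intervals there are no inner indices, so the exponent is $0$. With three intervals only the index $2$ can be inner, and it occurs in every witness for the single block. The exponent is then $1$ by Lemma 1. ■

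### 4.4 Discussion

Many familiar models have exponent $0$. Suppose that along every axis-parallel line of cells, each label occupies consecutive positions. This holds for monotone tables, and for tables in which each label fills a box. If some $P$ had no witness without inner entries, the corners of each product of blocks would share a label. Filling in one coordinate at a time, the whole product would have that label, contradicting Lemma 1(a). Such models therefore need only $\Theta(\log n)$ queries, however close their landmarks are.

A $\delta$-spaced calibration may have cells of relative volume $\delta^d$. For these, the guarantee of [Sanghi *et al.*, 2005] uses order $\delta^{-d}\log n$ samples. In their setting of separate spaces, Theorem 3 replaces this by the optimal $\Theta(\delta^{-\alpha}+\log n)$ queries for each table. Their algorithm does not need the number of landmarks, which ours uses as its stopping rule. Our constants also grow with the table, at least exponentially in $d$.

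## 5 Related Work

[Struss and Sachenbacher, 1999] formalized the search for the distinctions that a qualitative model needs. [Sanghi *et al.*, 2005] gave the black box formulation used here, and the idea of resolving two differently labeled points by binary search. We have not found earlier work that classifies the cost by table, or that determines its exponents.

The closest algorithms come from exact learning. [Bshouty *et al.*, 1998] learn unions of boxes on a grid, in time polynomial in $\log n$ and the number of boxes for fixed $d$. Step 3 of Table-LD is a standard refinement step of the kind they use. Their learner receives counterexamples through equivalence queries. Our exponent measures the cost of finding a counterexample unaided.

[Black *et al.*, 2026] obtain tight logarithmic bounds when each label is a single box, on arbitrary finite point sets. On the grid, such tables have exponent $0$. Our results cover all tables on the grid, but do not improve their dependence on the dimension or on the number of boxes.

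[Hegedüs, 1995] characterizes the deterministic membership query complexity of a finite class by its extended teaching dimension, up to the logarithm of the class size. The function $g$ in Theorem 2 plays the role of the hard-to-specify function in that theory. The general characterization does not say which growth rates occur for landmarks.

Sampling offsets at dyadic scales, as in the Step rule, goes back at least to [Ergün *et al.*, 2000]. Pattern-dependent fractional exponents appear in non-adaptive testing of order patterns [Ben-Eliezer and Canonne, 2018]. The question answered by Theorem 5 is analogous to the rational exponent problem for families of forbidden graphs [Bukh and Conlon, 2018], although we use none of its methods.

## 6 Conclusions and Future Work

For a fixed table, the cost of locating arbitrarily close landmarks is either logarithmic or, up to logarithmic factors, a rational power $n^\alpha$ with $\alpha\ge1$. One algorithm attains the right power for every table. Separate quantity spaces give only integer powers. A single shared space gives every rational power from $1$ to $d-1$, and one sequence of powers above that.

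Two gaps remain. When inputs share a space and $\alpha>0$, we have not determined the exact logarithmic factor. Also, Theorems 1 and 2 hold for every grouping of the inputs, but we have listed the possible exponents only for $r=1$ and $r=d$. It would be useful, too, to understand how the exponents change when queries must be submitted in a few batches.
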